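# Kōmura's Theorem with a Sharp Remainder, and the Exponential Formula, for Nonexpansive Semigroups in Uniformly Convex Spaces

Claude

*Autonomous unpublished manuscript*

Prompted by a step in He and Chen's treatment of the CQ method, we study the quotients $(x-T(t)x)/t$ of a nonexpansive semigroup as $t\to0$. On a closed convex subset of a uniformly convex Banach space, we show that they converge on a dense set at the rate of the inverse modulus of convexity. This rate is exact: for every Banach space $E$ of dimension at least two, no prescribed rate smaller than that of $E$ can be guaranteed in $\ell^p(E)$, even at one point. In infinite-dimensional Hilbert space the optimal expansion is therefore $T(t)x=x-tv+O(t^{3/2})$. The proof rests on a nonlinear Hille–Yosida theorem that needs no smoothness of the norm. It holds in all uniformly convex spaces, and also on weak\* closed convex subsets of $\ell^1$, the trace class and the Hardy space $H^1$.

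## 1. Introduction and preliminaries

All Banach spaces below are real, and $C$ denotes a nonempty closed convex subset of a Banach space $E$. A *nonexpansive semigroup* on $C$ is a family $\{T(t):t\ge0\}$ of nonexpansive self-mappings of $C$ such that $T(0)=I$, $T(s+t)=T(s)T(t)$, and every orbit $t\mapsto T(t)x$ is norm continuous. Its set of common fixed points is $F$. An operator $A\subset E\times E$ is *accretive* if $\|x-x'\|\le\|x-x'+\lambda(w-w')\|$ for all $(x,w),(x',w')\in A$ and $\lambda>0$.

In 2003, Suzuki [1] approximated points of $F$ in a Hilbert space by the solutions of

$$x_n=\alpha_nu+(1-\alpha_n)T(t_n)x_n, \tag{1.1}$$

where $t_n\to0$ and $\alpha_n/t_n\to0$. Xu [2] and Chen and He [3] carried this to Banach spaces with a weakly continuous duality mapping. He and Chen [4] then inserted such vanishing times into the CQ method of Nakajo and Takahashi [5]. Their argument uses Opial's condition, the Kadec–Klee property, and the assertion [4, (2.16)] that

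$$\frac{\|T(t_n)x_n-x_n\|}{t_n}\longrightarrow0 \tag{1.2}$$

along a subsequence. Saejung [6] observed that this assertion is unjustified, and proved convergence under different conditions on $t_n$.

Behind (1.2) lies a question about the semigroup itself. Continuity of the orbits gives no evident control of $(x-T(t)x)/t$. How much control does the geometry of the space supply?

In a Hilbert space, Kōmura [7] proved that this quotient converges for a dense set of $x$. His theorem gives no rate. Together with the work of Crandall and Pazy [8], it yields an accretive operator $A$ such that

$$\overline{D(A)}=C\subset\bigcap_{\lambda>0}R(I+\lambda A),\qquad T(t)x=\lim_{n\to\infty}\Big(I+\frac tnA\Big)^{-n}x . \tag{1.3}$$

Finding such an $A$ in a Banach space is the nonlinear Hille–Yosida problem; see [9]. Crandall and Liggett [10] solved it in finite dimensions, Baillon [11] in uniformly smooth spaces, and Reich [12, 13] in reflexive spaces with a uniformly Gâteaux differentiable norm. The classical method obtains the resolvent as a limit of (1.1) with $\alpha_n=t_n/(t_n+\lambda)$. Without smoothness, this limit can fail to exist even in dimension three [10].

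For semigroups already known to satisfy (1.3), differentiability in uniformly convex spaces was studied by Plant [14] and Reich [15]. For evolution variational inequalities, which have additional structure, Savaré [16] obtained fractional regularity of the velocity.

To state our results, put

$$\eta_E(s)=\sup\{\|u-v\|:\ \|u\|\le1,\ \|v\|\le1,\ \|u+v\|\ge2(1-s)\},\qquad s>0. \tag{1.4}$$

This is the inverse modulus of convexity. The space is uniformly convex exactly when $\eta_E(s)\to0$ as $s\to0$. We prove the following.

* If $E$ is uniformly convex, then every nonexpansive semigroup on $C$ has a dense set of points $x$ at which, for some $v\in E$,
$$T(t)x=x-tv+O\big(t\,\eta_E(t)\big)\qquad(t\to0) \tag{1.5}$$
(Theorem 2.4).
* If $\dim E\ge2$, $1\le p<\infty$, and $\varphi$ is positive and nondecreasing with $\liminf_{t\to0}\varphi(t)/\eta_E(t)=0$, then some nonexpansive semigroup on $\ell^p(E)$ has no point with remainder $O(t\varphi(t))$ (Theorem 2.6). Thus the remainder in $\ell^2(E)$ determines the modulus of convexity of $E$ up to equivalence (Corollary 2.7).
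* The representation (1.3) holds for weak\* closed $C$ in every space satisfying Definition 1.1 below (Theorem 2.3). The uniform version of either of the two geometric properties used in [4] is sufficient.

To prove (1.3) we do not try to make (1.1) converge. We construct approximate solution operators for a damped equation at all dyadic time scales, and reduce their inconsistency by a fixed factor through repeated weak limits. Iterated weak limits were used for asymptotically regular mappings by Domínguez Benavides and Xu [17]. Here they are applied to whole families of mappings. The points in (1.5) are then selected by Ekeland's principle.

We now collect the tools that we need.

**Definition 1.1.** Let $E$ be reflexive, or the dual of a separable Banach space. In the first case "weak\*" means "weak". We say that $E$ has *weak\* uniform normal structure* if there is $\theta<1$ such that

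$$\limsup_{k\to\infty}\|y_k-y\|\le\theta\,\operatorname{diam}\{y_k:k\ge1\} \tag{1.6}$$

whenever $y_k\to y$ weak\*. The notion goes back to Bynum [18].

**Lemma 1.2.** *Let $E$ be reflexive, or the dual of a separable space. Each of the following conditions implies (1.6) for some $\theta<1$.*

(a) *The uniform Kadec–Klee property: for each $\varepsilon>0$ there is $\delta>0$ such that the weak\* limit of any $\varepsilon$-separated sequence in the unit ball has norm at most $1-\delta$.*

(b) *The uniform Opial condition: for each $\varepsilon>0$ there is $\delta>0$ such that $\liminf\|y_k+z\|\ge1+\delta$ whenever $y_k\to0$ weak\*, $\liminf\|y_k\|\ge1$ and $\|z\|\ge\varepsilon$.*

*Proof.* This is standard. We may assume that $y=0$, the diameter is at most $1$, and $\|y_k\|\to\rho>1/2$. Take the $\delta$ belonging to $\varepsilon=1/2$.

In case (a), the inequality $\liminf_k\|y_k-y_m\|\ge\|y_m\|$ lets us pass to a $1/2$-separated subsequence. Applying (a) to $(y_k-y_m)_k$ gives $\|y_m\|\le1-\delta$, so $\rho\le1-\delta$.

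In case (b), for large $m$ we have $1\ge\liminf_k\|y_k-y_m\|\ge\rho(1+\delta)$. □

Uniformly convex spaces are reflexive and satisfy (a). Condition (a) also holds in $\ell^1$, the trace class [19] and $H^1$ [20], with their usual weak\* topologies. Reflexive spaces with a weakly continuous duality mapping satisfy (b) [21].

Fix a free ultrafilter $\mathcal U$ on the positive integers. For a bounded sequence in a space as in Definition 1.1, let $\operatorname{Lim}_ky_k$ be its weak\* limit along $\mathcal U$. Then

$$\|\operatorname{Lim}_ky_k\|\le\lim_{k,\mathcal U}\|y_k\|,\qquad \lim_{k,\mathcal U}\|y_k-\operatorname{Lim}_jy_j\|\le\theta\operatorname{diam}\{y_k\}. \tag{1.7}$$

For the second inequality, note that the weak\* closure of the sequence is metrizable. Hence one subsequence realizes both limits on its left side, and (1.6) applies.

**Lemma 1.3.** *Let $\dim E\ge2$.*

(a) *$\eta_E$ is nondecreasing, and $\eta_E(Ms)\le M\eta_E(s)$ for $M\ge1$.*

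(b) *$\eta_E(s)\ge2\sqrt s$ for $0<s<1$.*

(c) *$\eta_{\ell^2(E)}\le M\eta_E$ for some constant $M$.*

(d) *If $E$ is $\ell^p$ or $L^p[0,1]$ with $1<p<\infty$, then $\eta_E(s)$ is comparable to $s^{1/\max(p,2)}$ for $0<s\le1$. In a Hilbert space it is comparable to $\sqrt s$.*

*Proof.* For (a), let $u,v$ be admissible for $\eta_E(Ms)$, and choose a unit vector $z$ with $u+v=\|u+v\|z$. Then $z+(u-z)/M$ and $z+(v-z)/M$ are admissible for $\eta_E(s)$. In view of (a), the other statements restate Nordlander's inequality [22], the Figiel–Pisier theorem [23, Theorem 1.e.9], and Hanner's estimates [24]. □

**Lemma 1.4** (Ekeland [25]). *Let $\sigma:C\to[0,\infty]$ be lower semicontinuous, $\sigma(x_0)<\infty$ and $K>0$. There is $x\in C$ such that $\sigma(x)+K\|x-x_0\|\le\sigma(x_0)$ and $\sigma(y)\ge\sigma(x)-K\|y-x\|$ for all $y\in C$.*

## 2. Main results

Until the end of Theorem 2.3, $E$ satisfies Definition 1.1, $C$ is weak\* closed and convex, and $\{T(t)\}$ is a nonexpansive semigroup on $C$.

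For $\kappa=(\lambda,a)\in(0,\infty)\times C$, we want to add the damping term $(a-u)/\lambda$ to the evolution defined by $T$. Put

$$\beta^\kappa_t(x,y)=e^{-t/\lambda}\|x-y\|+\frac1\lambda\int_0^te^{-(t-s)/\lambda}\|a-T(s)y\|\,ds .$$

Directly from this formula,

$$\|x'-T(t)y\|\le\beta_t^\kappa(x,y)\quad\Longrightarrow\quad\beta^\kappa_s(x',T(t)y)\le\beta^\kappa_{t+s}(x,y)\quad(s\ge0). \tag{2.1}$$

A *step of length* $t>0$ is a family $S=(S^\kappa)_\kappa$ of self-mappings of $C$ with the following three properties, for all $a,b,x,y,z\in C$ and $\lambda>0$:

$$\|S^{\lambda,a}x-S^{\lambda,b}y\|\le e^{-t/\lambda}\|x-y\|+(1-e^{-t/\lambda})\|a-b\|, \tag{S1}$$

$$\|S^{\lambda,a}x-T(t)y\|\le\beta_t^{\lambda,a}(x,y), \tag{S2}$$

$$\|S^{\lambda',a'}x-S^{\lambda,a}x\|\le\nu\int_0^t\big(\beta_s^{\lambda,a}(x,y)+\|T(s)y-z\|\big)\,ds. \tag{S3}$$

In (S3), $\lambda'\in(0,\lambda)$ is arbitrary and

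$$a'=z+\frac{\lambda'}\lambda(a-z),\qquad \nu=\frac1{\lambda'}-\frac1\lambda. \tag{2.2}$$

Condition (S2) is modelled on Bénilan's integral inequality [26]. Condition (S3) will give the resolvent identity. Steps are composed separately for each $\kappa$.

We will often use that, for nonexpansive $U$ and any self-mapping $V$ of $C$,

$$\|U^Nx-V^Nx\|\le\sum_{i=0}^{N-1}\|U(V^ix)-V(V^ix)\|. \tag{2.3}$$

**Lemma 2.1.** *Under the standing assumptions, the following hold.*

(a) *A composition of steps of lengths $t$ and $t'$ is a step of length $t+t'$.*

(b) *If $S_k$ are steps of length $t$, then $S^\kappa x=\operatorname{Lim}_kS_k^\kappa x$ defines a step of length $t$.*

(c) *Steps of every length exist.*

(d) *For $\kappa=(\lambda,a)$, let $D_\kappa$ be the smallest set that contains $a$ and is invariant under $S^\kappa$ for every step $S$ of length at most $1$. Then $D_\kappa$ is bounded.*

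*Proof.* (a) Let $S$ have length $t$ and $R$ have length $t'$. For $RS$, condition (S1) is immediate and (S2) follows from (2.1). With $\kappa'=(\lambda',a')$ we have

$$\|R^{\kappa'}S^{\kappa'}x-R^\kappa S^\kappa x\|\le\|S^{\kappa'}x-S^\kappa x\|+\|R^{\kappa'}S^\kappa x-R^\kappa S^\kappa x\|.$$

Apply (S3) to the first term with the pair $(x,y)$, and to the second with the pair $(S^\kappa x,T(t)y)$. By (2.1), the sum of the two bounds is at most the right side of (S3) for length $t+t'$.

(b) The sequences are bounded by (S2), and their limits lie in $C$. The right sides of (S1)–(S3) do not involve the step, so (1.7) preserves all three inequalities.

(c) Put $h=t/k$ and

$$\Psi_h^{\lambda,a}x=T(h)\big(qx+(1-q)a\big),\qquad q=e^{-h/\lambda}. \tag{2.4}$$

The mappings $(\Psi_h^\kappa)^k$ satisfy (S1). For $x_i=(\Psi_h^\kappa)^ix$ we have

$$\|x_{i+1}-T((i+1)h)y\|\le q\|x_i-T(ih)y\|+(1-q)\|a-T(ih)y\|.$$

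Let $\omega(h)=\max_{0\le s\le h}\|T(s)y-y\|$. Induction gives

$$\|x_i-T(ih)y\|\le\beta_{ih}^\kappa(x,y)+\omega(h),\qquad0\le i\le k. \tag{2.5}$$

In particular, the $x_i$ are bounded independently of $k$.

By (2.2), $(a'-u)/\lambda'-(a-u)/\lambda=\nu(z-u)$. Consequently

$$\|\Psi_h^{\kappa'}u-\Psi_h^\kappa u\|\le h\nu\|z-u\|+O(h^2),$$

uniformly for bounded $u$. Now (2.3) and (2.5) yield

$$\|(\Psi_h^{\kappa'})^kx-(\Psi_h^\kappa)^kx\|\le\nu h\sum_{i<k}\big(\beta_{ih}^\kappa(x,y)+\|T(ih)y-z\|\big)+o(1).$$

The right side tends to that of (S3). Hence $S^\kappa x=\operatorname{Lim}_k(\Psi^\kappa_{t/k})^kx$ is a step.

(d) Let $M=\max_{0\le s\le2}\|T(s)a-a\|$. By (S2) with $y=a$, a step of length $t\le2$ satisfies

$$\|S^\kappa x-a\|\le e^{-t/\lambda}\|x-a\|+2M.$$

Any composition of steps of length at most $1$ splits into blocks of length in $[1,2]$, followed by at most one shorter block. So $D_\kappa$ lies within distance $2M/(1-e^{-1/\lambda})+2M$ of $a$. □

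The next lemma is the only place where the second inequality of (1.7) is used.

**Lemma 2.2.** *Under the standing assumptions, there are steps $P_n$ of length $2^{-n}$, $n\ge0$, such that*

$$P_n^\kappa x=(P_{n+1}^\kappa)^2x\qquad\text{for all }n,\ \kappa\text{ and }x\in\overline{D_\kappa}. \tag{2.6}$$

*Proof.* Call $Q=(Q_n)_{n\ge0}$ a *ladder* if each $Q_n$ is a step of length $2^{-n}$. For $k\ge n$ put $Q_{n,k}=(Q_k)^{2^{k-n}}$, which is again a step of length $2^{-n}$. By Lemma 2.1, ladders exist, and

$$Q_n'=\operatorname{Lim}_kQ_{n,k} \tag{2.7}$$

defines a new ladder $Q'$.

Fix $\kappa=(\lambda,a)$ and omit it from the notation. Define the defect

$$\Delta(Q)=\sup\{2^n\|Q_{n,k}x-Q_nx\|:\ k\ge n\ge0,\ x\in D\}.$$

By (S2), a step of length $t\le1$ satisfies $\|Sx-T(t)x\|\le(t/\lambda)\max_{0\le s\le1}\|a-T(s)x\|$. Since $D$ is bounded, $\Delta(Q)$ is finite. We claim that

$$\Delta(Q')\le\theta\Delta(Q). \tag{2.8}$$

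Let $x\in D$, $k\ge m\ge n$ and $N=2^{m-n}$. Then $Q_{n,k}=(Q_{m,k})^N$ and $Q_{n,m}=(Q_m)^N$. As $D$ is invariant, (2.3) gives

$$\|Q_{n,k}x-Q_{n,m}x\|\le N2^{-m}\Delta(Q)=2^{-n}\Delta(Q).$$

This bounds the diameter of $(Q_{n,k}x)_{k\ge n}$. Therefore, by (1.7),

$$\lim_{k,\mathcal U}\|Q_{n,k}x-Q_n'x\|\le\theta2^{-n}\Delta(Q)\qquad(n\ge0,\ x\in D). \tag{2.9}$$

Now use (2.3) along the points $x_i=(Q_m')^ix$, $0\le i<N$. They lie in $D$ and do not depend on $k$, so (2.9) applies to each of them at level $m$:

$$\lim_{k,\mathcal U}\|Q_{n,k}x-(Q'_m)^Nx\|\le\sum_{i<N}\lim_{k,\mathcal U}\|Q_{m,k}x_i-Q_m'x_i\|\le\theta2^{-n}\Delta(Q).$$

The first inequality of (1.7) then gives $\|Q_n'x-(Q'_m)^Nx\|\le\theta2^{-n}\Delta(Q)$. This proves (2.8). Also, by (2.7),

$$\|Q_n'x-Q_nx\|\le2^{-n}\Delta(Q)\qquad(x\in D). \tag{2.10}$$

Start with the ladder $Q^{(0)}$ formed by the steps constructed from (2.4). Put $Q^{(j+1)}=(Q^{(j)})'$ and $P_n=\operatorname{Lim}_jQ_n^{(j)}$. These definitions treat all $\kappa$ simultaneously, and $P$ is a ladder.

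For each $\kappa$ and $x\in D_\kappa$, (2.8) and (2.10) show that $Q_n^{(j)}x\to P_nx$ in norm. By (2.3), also $(Q^{(j)}_{n+1})^2x\to(P_{n+1})^2x$. Since the defects tend to zero, (2.6) holds on $D_\kappa$. It extends to the closure by continuity. □

For any nonexpansive semigroup, define the *speed* of $x\in C$ by

$$\sigma(x)=\sup_{t>0}\frac{\|T(t)x-x\|}t\in[0,\infty].$$

This function is lower semicontinuous and does not increase along orbits. Because $\|T(t)x-x\|\le k\|T(t/k)x-x\|$, the supremum equals the upper limit as $t\to0$.

**Theorem 2.3.** *Let $E$ be reflexive or the dual of a separable space, and let it have weak\* uniform normal structure; for instance, let $E$ be uniformly convex. Let $\{T(t)\}$ be a nonexpansive semigroup on a weak\* closed convex set $C\subset E$. Then there is an accretive operator $A$ satisfying (1.3), with $A^{-1}0=F$. Its resolvents $J_\lambda=(I+\lambda A)^{-1}:C\to C$ satisfy, for all $a,y\in C$ and $\lambda,t>0$,*

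$$\|J_\lambda a-T(t)y\|\le e^{-t/\lambda}\|J_\lambda a-y\|+\frac1\lambda\int_0^te^{-(t-s)/\lambda}\|a-T(s)y\|\,ds, \tag{2.11}$$

$$\lambda\sigma(J_\lambda a)\le\|a-J_\lambda a\|\le\lambda\sigma(a). \tag{2.12}$$

*Moreover, a weak\* closed convex set $Z\subset C^N$ is invariant under the coordinatewise action of all $T(t)$ if and only if it is invariant under that of all $J_\lambda$.*

In particular, $A$ is $m$-accretive when $C=E$.

*Proof.* First we construct $A$. By (S1), $P_n^{\lambda,a}$ is a strict contraction of $C$. Its fixed point is the limit of its iterates starting at $a$, so it belongs to $\overline{D_{\lambda,a}}$. By (2.6), this point does not depend on $n$. Call it $J_\lambda a$.

Condition (S1) shows that $J_\lambda$ is nonexpansive. Condition (S2), applied to powers of $P_n$, gives (2.11) for dyadic $t$. Continuity gives it for all $t$.

Let $z=J_\lambda a$ and $0<\lambda'<\lambda$, and define $a'$ by (2.2). Condition (S3) with $x=y=z$ gives $\|P_n^{\lambda',a'}z-z\|=o(2^{-n})$. Hence

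$$\|z-J_{\lambda'}a'\|\le\frac{\|P_n^{\lambda',a'}z-z\|}{1-e^{-2^{-n}/\lambda'}}\longrightarrow0. \tag{2.13}$$

Define

$$A=\{(J_\lambda a,\ (a-J_\lambda a)/\lambda):\ \lambda>0,\ a\in C\}.$$

By (2.13), every $(x,w)\in A$ satisfies $x+\mu w\in C$ and $x=J_\mu(x+\mu w)$ for all small $\mu>0$. Thus any two members of $A$ satisfy $\|x-x'\|\le\|x-x'+\mu(w-w')\|$ for small $\mu$. The right side is convex in $\mu$, so this holds for all $\mu>0$. Therefore $A$ is accretive, $C\subset R(I+\lambda A)$, and $J_\lambda$ is its resolvent on $C$.

Next we prove (2.12) and density. Taking $y=J_\lambda a$ in (2.11) gives $\|y-T(t)y\|\le t\|a-y\|/\lambda+o(t)$, which is the first inequality of (2.12). Taking $y=a$ gives

$$(1-e^{-t/\lambda})\|a-J_\lambda a\|\le\|a-T(t)a\|+\frac1\lambda\int_0^t\|a-T(s)a\|\,ds. \tag{2.14}$$

Dividing by $t$ and letting $t\to0$ gives the second inequality of (2.12). Choosing instead $t=\lambda$ shows that $J_\lambda a\to a$ as $\lambda\to0$. So $D(A)$ is dense in $C$ and $\sigma$ is finite on $D(A)$. The equality $A^{-1}0=F$ follows from (2.12).

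Thirdly, we prove the exponential formula. Let $\sigma(x)<\infty$, and let $\Sigma_j$ be a sum of $j$ independent exponential random variables of mean $\lambda$. Conditioning on the first summand gives

$$\mathbb E|\Sigma_j-t|=e^{-t/\lambda}j\lambda+\frac1\lambda\int_0^te^{-(t-s)/\lambda}\,\mathbb E|\Sigma_{j-1}-s|\,ds.$$

By (2.12), $\|J_\lambda^jx-x\|\le j\lambda\sigma(x)$. Induction on $j$, using (2.11) with $a=J_\lambda^{j-1}x$ and $y=x$, therefore yields

$$\|J_\lambda^jx-T(t)x\|\le\sigma(x)\,\mathbb E|\Sigma_j-t|\qquad(t\ge0).$$

For $j=n$ and $\lambda=t/n$, the right side is at most $t\sigma(x)/\sqrt n$. Density and nonexpansiveness extend the convergence to every $x\in C$.

Finally, suppose that $Z$ is invariant under $T$. Consider the property that $(S^{\lambda,a_i}x_i)_i\in Z$ whenever $(a_i)_i,(x_i)_i\in Z$. The mappings (2.4) have it, and it is preserved by composition and by $\operatorname{Lim}$. Hence $P_0$ has it. Since $J_\lambda a_i=\lim_k(P_0^{\lambda,a_i})^ka_i$, the set $Z$ is invariant under $J_\lambda$. The converse follows from (1.3). □

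We can now prove Kōmura's theorem with a remainder.

**Theorem 2.4.** *Let $\{T(t)\}$ be a nonexpansive semigroup on a closed convex subset $C$ of a uniformly convex Banach space $E$. Let $\sigma(x_0)<\infty$ and $K>0$. Then there are $x\in C$ and $v\in E$ such that $\|x-x_0\|\le\sigma(x_0)/K$, $\|v\|\le\sigma(x_0)$, and*

$$\Big\|\frac{x-T(t)x}t-v\Big\|\le2\sigma(x_0)\,\eta_E(3Kt)\qquad\text{for all }t>0. \tag{2.15}$$

*Consequently, (1.5) holds on a dense subset of $C$.*

*Proof.* Choose $x$ by Lemma 1.4 and put $L=\sigma(x)\le\sigma(x_0)$. Thus

$$\sigma(y)\ge L-K\|y-x\|\qquad(y\in C). \tag{2.16}$$

If $L=0$, take $v=0$. Suppose that $L>0$, fix $t>0$, and use the resolvents of Theorem 2.3 to define

$$a=T(t)x,\qquad b=J_tx,\qquad y=J_ta.$$

By (2.12) and nonexpansiveness,

$$\|x-a\|,\ \|a-y\|,\ \|x-b\|,\ \|b-y\|\le Lt. \tag{2.17}$$

In the other direction, (2.12) and (2.16) give

$$\|x-b\|\ge t\sigma(b)\ge Lt(1-Kt),\qquad\|a-y\|\ge t\sigma(y)\ge Lt(1-2Kt). \tag{2.18}$$

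We first show that $a$ and $b$ are both close to the midpoint of $x$ and $y$. Apply (2.11) with $\lambda=t$ to the point $J_ta$ and the orbit of $x$. Since $\|a-T(s)x\|\le L(t-s)$, we obtain

$$\|y-a\|\le e^{-1}\|y-x\|+Lt(1-2e^{-1}).$$

Together with (2.18), this gives $\|x-y\|\ge2Lt(1-eKt)$. Apply (1.4) to the vectors $(x-a)/(Lt)$ and $(a-y)/(Lt)$, and then to $(x-b)/(Lt)$ and $(b-y)/(Lt)$. By (2.17), both $\|x+y-2a\|$ and $\|x+y-2b\|$ are at most $Lt\,\eta_E(3Kt)$. Writing

$$v_t=\frac{x-T(t)x}t,\qquad w_t=\frac{x-J_tx}t,$$

we conclude that

$$\|v_t-w_t\|\le L\,\eta_E(3Kt). \tag{2.19}$$

Next we compare $w_t$ with $v_s$ for $s$ much smaller than $t$. We use a norming functional, in the manner of Kohlberg and Neyman [27]. Choose $f\in E^*$ with $\|f\|=1$ and $f(x-b)=\|x-b\|$. By (2.11),

$$\|b-T(s)x\|\le e^{-s/t}\|b-x\|+\frac{Ls^2}{2t}.$$

Hence

$$f(x-T(s)x)\ge\|x-b\|-\|b-T(s)x\|\ge(1-e^{-s/t})\|x-b\|-\frac{Ls^2}{2t}.$$

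It follows that $\liminf_{s\to0}f(v_s)\ge\|w_t\|=f(w_t)\ge L(1-Kt)$. So $\|v_s+w_t\|\ge2L(1-2Kt)$ for all sufficiently small $s$. Both vectors have norm at most $L$, and therefore

$$\|v_s-w_t\|\le L\,\eta_E(2Kt)\qquad\text{for all sufficiently small }s. \tag{2.20}$$

As $t$ is arbitrary and $E$ is uniformly convex, $v_s$ converges as $s\to0$. Its limit $v$ satisfies $\|v\|\le L$ and $\|v-w_t\|\le L\eta_E(2Kt)$. With (2.19), this proves (2.15).

The points of finite speed are dense by Theorem 2.3, and $K$ may be arbitrarily large. The last assertion follows from the scaling inequality in Lemma 1.3(a), whose proof holds in every dimension. □

For sharpness, we construct flows whose orbits must follow a rapidly oscillating curve. The next lemma shows that no initial value avoids the oscillation.

**Lemma 2.5.** *Let $h,\alpha>0$, and let $\psi,\xi\in C^1[0,h]$ satisfy*

$$4\pi\le h|\psi'|\le12\pi,\qquad h\xi'+\xi=\alpha\sin\psi.$$

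*Then the uniform distance from $\x$$\,=\xi$ to every affine function on $[0,h]$ is at least $\alpha/(24\pi)$.*

*Proof.* After rescaling, $h=1$. Suppose that $\xi$ is within $\varepsilon$ of an affine function. Then

$$\Phi(r)=\alpha\int_0^r\sin\psi=\xi(r)-\xi(0)+\int_0^r\xi$$

is within $2\varepsilon$ of a polynomial of degree at most two.

The function $\psi$ is monotone and passes through four consecutive multiples of $\pi$. On the three corresponding intervals, the increments of $\Phi$ alternate in sign and have absolute value at least $\alpha/(6\pi)$. If $4\varepsilon<\alpha/(6\pi)$, the increments of the polynomial also alternate. Its derivative would then change sign twice, which is impossible. □

**Theorem 2.6.** *Let $E$ be a Banach space with $\dim E\ge2$, and let $1\le p<\infty$. Let $\varphi:(0,1]\to(0,\infty)$ be nondecreasing, with*

$$\liminf_{t\to0}\frac{\varphi(t)}{\eta_E(t)}=0.$$

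*Then there is a nonexpansive semigroup on the whole of $\ell^p(E)$ such that*

$$\limsup_{t\to0}\frac{\|T(t)x-x+tv\|}{t\varphi(t)}=\infty\qquad\text{for all }x,v\in\ell^p(E). \tag{2.21}$$

*Proof.* First we build a flow on $E$ for each $c\in(0,1/2]$ and $h\in(0,1]$. Put $s=ch/8\le1/16$. By (1.4), there are $m,d\in E$ with

$$\|m\pm d\|\le1,\qquad\|m\|\ge1-s,\qquad\|d\|\ge\tfrac38\eta_E(s).$$

Choose a functional $f$ of norm one with $f(m)=\|m\|$. Then $|f(d)|\le s$. Set

$$e_1=m/\|m\|,\qquad e_2=d-f(d)e_1.$$

We have $f(e_1)=1$, $f(e_2)=0$ and $\|e_1\pm e_2\|\le1+2s$. By Lemma 1.3(b), $s\le\eta_E(s)/8$. Using also Lemma 1.3(a), we get

$$\|e_2\|\ge\tfrac14\eta_E(s)\ge\tfrac c{32}\eta_E(h). \tag{2.22}$$

With $\rho=ch/(8\pi)$, define

$$Gx=\frac1{1+2s}\Big(f(x)e_1+\rho\sin\Big(\frac{f(x)}\rho\Big)e_2\Big).$$

Since $\|e_1+re_2\|\le1+2s$ for $|r|\le1$, the mapping $G$ is nonexpansive. By variation of constants and Gronwall's inequality, the equation

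$$u'=\frac{Gu-u}h+ce_1$$

defines a nonexpansive semigroup $U_{c,h}$ on $E$. Its initial velocity at $0$ is $ce_1$, so

$$\|U_{c,h}(t)x\|\le\|x\|+ct. \tag{2.23}$$

Let $\|x\|\le1$ and $u(t)=U_{c,h}(t)x$. The function $\tau=f(u)$ satisfies $|\tau|\le2$ on $[0,h]$, and

$$\tau'=c-\frac{2s}{h(1+2s)}\tau\in\Big[\frac c2,\frac{3c}2\Big].$$

Thus $\psi=\tau/\rho$ satisfies $4\pi\le h\psi'\le12\pi$.

Take a functional $g_0$ of norm one with $g_0(e_2)=\|e_2\|$, and put $g=g_0-g_0(e_1)f$. Then $\|g\|\le2$, and $\xi=g(u)$ satisfies

$$h\xi'+\xi=\frac{\rho\|e_2\|}{1+2s}\sin\psi.$$

By Lemma 2.5 and (2.22), there is an absolute constant $\gamma>0$ such that

$$\max_{0\le t\le h}\|U_{c,h}(t)x-x+tv\|\ge\gamma c^2h\,\eta_E(h)\qquad(\|x\|\le1,\ v\in E). \tag{2.24}$$

Now we combine these flows. For $n\ge1$ let $c_n=2^{-n}$, and choose $h_n\in(0,1]$ tending to zero with $n4^n\varphi(h_n)\le\eta_E(h_n)$. Define

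$$T(t)(x_n)_n=\big(U_{c_n,h_n}(t)x_n\big)_n.$$

By (2.23) and dominated convergence, this is a nonexpansive semigroup on $\ell^p(E)$.

Given $x,v\in\ell^p(E)$, we have $\|x_n\|\le1$ for all large $n$. For these $n$, (2.24) supplies $t_n\in(0,h_n]$ with

$$\|T(t_n)x-x+t_nv\|\ge\gamma n\,h_n\varphi(h_n)\ge\gamma n\,t_n\varphi(t_n).$$

This proves (2.21). □

**Corollary 2.7.** *Let $E$ be a Banach space with $\dim E\ge2$, and let $\varphi:(0,1]\to(0,\infty)$ be nondecreasing with $\varphi(0+)=0$. The following are equivalent.*

(i) *$\eta_E(t)=O(\varphi(t))$ as $t\to0$.*

(ii) *Every nonexpansive semigroup on a closed convex subset of $\ell^2(E)$ has a dense set of points admitting an expansion $T(t)x=x-tv+O(t\varphi(t))$.*

(iii) *Every nonexpansive semigroup on $\ell^2(E)$ has at least one such point.*

*In $\ell^p$ and $L^p[0,1]$, $1<p<\infty$, the optimal remainder is $O(t^{1+1/\max(p,2)})$. In every infinite-dimensional Hilbert space it is $O(t^{3/2})$.*

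*Proof.* If (i) holds, then $\ell^2(E)$ is uniformly convex by Lemma 1.3(c), and Theorem 2.4 gives (ii). Clearly (ii) implies (iii). Theorem 2.6 shows that (iii) implies (i).

Each space in the last two assertions is isometric to its own countable $\ell^p$-sum, with $p=2$ in the Hilbert case. These assertions therefore follow from Theorems 2.4 and 2.6 and Lemma 1.3(d). □

*Remark 2.8.* A semigroup satisfying (2.21) has no common fixed point. In the setting of [4], where $F\ne\emptyset$, the exponent $3/2$ is still optimal for density.

To see this, let $\varphi$ be positive and nondecreasing with $\liminf_{t\to0}\varphi(t)/\sqrt t=0$. Choose $h_n\le1/2$ tending to zero with $n2^n\varphi(h_n)\le\sqrt{h_n}$. On the Hilbert space $\mathbb R\times\ell^2$, consider

$$\tau'=-\tau,\qquad h_ny_n'+y_n=\frac{2^{-n}h_n^{3/2}}{8\pi}\sin\frac{8\pi\tau}{h_n}\quad(n\ge1).$$

The differences $\bar\tau,\bar y_n$ of two solutions satisfy

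$$\bar y_n\bar y_n'\le2^{-n}h_n^{-1/2}|\bar\tau\bar y_n|-h_n^{-1}\bar y_n^2\le4^{-n-1}\bar\tau^2.$$

Since $\bar\tau\bar\tau'=-\bar\tau^2$, the system defines a nonexpansive semigroup. It fixes the origin.

If $1<\tau(0)<3/2$, Lemma 2.5 applies to every $y_n$ on $[0,h_n]$. Hence the upper limit in (2.21) is infinite, for every $v$, throughout this open set.

## References

[1] T. Suzuki, "On strong convergence to common fixed points of nonexpansive semigroups in Hilbert spaces," *Proceedings of the American Mathematical Society*, vol. 131, pp. 2133–2136, 2003.

[2] H.-K. Xu, "A strong convergence theorem for contraction semigroups in Banach spaces," *Bulletin of the Australian Mathematical Society*, vol. 72, pp. 371–379, 2005.

[3] R. Chen and H. He, "Viscosity approximation of common fixed points of nonexpansive semigroups in Banach space," *Applied Mathematics Letters*, vol. 20, pp. 751–757, 2007.

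[4] H. He and R. Chen, "Strong convergence theorems of the CQ method for nonexpansive semigroups," *Fixed Point Theory and Applications*, vol. 2007, Article ID 59735, 2007.

[5] K. Nakajo and W. Takahashi, "Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups," *Journal of Mathematical Analysis and Applications*, vol. 279, pp. 372–379, 2003.

[6] S. Saejung, "Strong convergence theorems for nonexpansive semigroups without Bochner integrals," *Fixed Point Theory and Applications*, vol. 2008, Article ID 745010, 2008.

[7] Y. Kōmura, "Differentiability of nonlinear semigroups," *Journal of the Mathematical Society of Japan*, vol. 21, pp. 375–402, 1969.

[8] M. G. Crandall and A. Pazy, "Semi-groups of nonlinear contractions and dissipative sets," *Journal of Functional Analysis*, vol. 3, pp. 376–418, 1969.

[9] K. S. Ha and J. S. Jung, "On generators and nonlinear semigroups in Banach spaces," *Journal of the Korean Mathematical Society*, vol. 25, pp. 245–257, 1988.

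[10] M. G. Crandall and T. M. Liggett, "A theorem and a counterexample in the theory of semigroups of nonlinear transformations," *Transactions of the American Mathematical Society*, vol. 160, pp. 263–278, 1971.

[11] J.-B. Baillon, "Générateurs et semi-groupes dans les espaces de Banach uniformément lisses," *Journal of Functional Analysis*, vol. 29, pp. 199–213, 1978.

[12] S. Reich, "Product formulas, nonlinear semigroups, and accretive operators," *Journal of Functional Analysis*, vol. 36, pp. 147–168, 1980.

[13] S. Reich, "A nonlinear Hille–Yosida theorem in Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 84, pp. 1–5, 1981.

[14] A. T. Plant, "The differentiability of nonlinear semigroups in uniformly convex spaces," *Israel Journal of Mathematics*, vol. 38, pp. 257–268, 1981.

[15] S. Reich, "On the asymptotic behavior of nonlinear semigroups and the range of accretive operators," *Journal of Mathematical Analysis and Applications*, vol. 79, pp. 113–126, 1981.

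[16] G. Savaré, "Weak solutions and maximal regularity for abstract evolution inequalities," *Advances in Mathematical Sciences and Applications*, vol. 6, pp. 377–418, 1996.

[17] T. Domínguez Benavides and H.-K. Xu, "A new geometrical coefficient for Banach spaces and its applications in fixed point theory," *Nonlinear Analysis*, vol. 25, pp. 311–325, 1995.

[18] W. L. Bynum, "Normal structure coefficients for Banach spaces," *Pacific Journal of Mathematics*, vol. 86, pp. 427–436, 1980.

[19] C. Lennard, "$C_1$ is uniformly Kadec–Klee," *Proceedings of the American Mathematical Society*, vol. 109, pp. 71–77, 1990.

[20] M. Besbes, S. J. Dilworth, P. N. Dowling, and C. J. Lennard, "New convexity and fixed point properties in Hardy and Lebesgue–Bochner spaces," *Journal of Functional Analysis*, vol. 119, pp. 340–357, 1994.

[21] P.-K. Lin, K.-K. Tan, and H.-K. Xu, "Demiclosedness principle and asymptotic behavior for asymptotically nonexpansive mappings," *Nonlinear Analysis*, vol. 24, pp. 929–946, 1995.

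[22] G. Nordlander, "The modulus of convexity in normed linear spaces," *Arkiv för Matematik*, vol. 4, pp. 15–17, 1960.

[23] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II*, Springer, Berlin, 1979.

[24] O. Hanner, "On the uniform convexity of $L^p$ and $\ell^p$," *Arkiv för Matematik*, vol. 3, pp. 239–244, 1956.

[25] I. Ekeland, "On the variational principle," *Journal of Mathematical Analysis and Applications*, vol. 47, pp. 324–353, 1974.

[26] Ph. Bénilan, *Équations d'évolution dans un espace de Banach quelconque et applications*, Thèse, Orsay, 1972.

[27] E. Kohlberg and A. Neyman, "Asymptotic behavior of nonexpansive mappings in normed linear spaces," *Israel Journal of Mathematics*, vol. 38, pp. 269–275, 1981.
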